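# Smoothing Newton Method with a Uniform Doubly Logarithmic Iteration Bound for Monotone Polynomial Variational Inequality Problems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variational inequality problems whose map is polynomial and monotone on a compact set defined by a strictly feasible linear matrix inequality. We give a smoothing Newton method which, started at the analytic center and run in exact arithmetic, reaches relative gap $\epsilon$ within $C\log\log(1/\epsilon)$ iterations. The constant $C$ depends only on the dimension, the degree, and the order of the matrix inequality. Our bound for it is exponential in the dimension, but independent of all coefficients. No nonsingularity, strict complementarity, uniqueness, or error bound is assumed. Convex polynomial constraints on a ball are also covered, without any constraint qualification. In that case, feasibility is approximate and the size of the data enters under the double logarithm. The method treats a matrix of smoothing parameters as an unknown and extrapolates it, together with the iterate, in the affine group.

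**Key Words.** Variational inequality problems, smoothing functions, smoothing Newton methods, degenerate solutions, iteration complexity, superlinear convergence.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a compact convex set and let $F$ be monotone on $K$. Consider the variational inequality problem (VIP) of finding $x\in K$ with

$$\operatorname{gap}(x):=\max_{y\in K}F(x)^T(x-y)=0. \tag{1}$$

Smoothing methods replace (1) by a family of smooth equations and follow their solutions by Newton steps. Qi and Sun (Ref. 1) made this possible for general convex constraints by smoothing the Euclidean projection with a logarithmic barrier. Their method converges globally under the Slater condition when the solution set is nonempty and bounded. It converges superlinearly if, at the solution, the active constraint gradients are linearly independent and all matrices in a generalized Jacobian are nonsingular.

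Two questions remain. The first is whether fast convergence needs any regularity of the solution. The second is when the fast convergence begins. The neighborhood supplied by a local theorem can shrink to a point as the data approach a degenerate problem, so such a theorem gives no worst-case improvement over a linear rate.

There has been much work on the first question. Chua and Hien (Refs. 2 and 3) extended barrier smoothing to definable and general convex sets, with nonsingularity hypotheses in the local analysis. Lee and Wright (Ref. 4) obtained superlinear convergence to degenerate solutions under Hölder error bounds with suitable exponents. Puiseux expansions of the path underlie the endgames for singular polynomial systems (Refs. 5 and 6), as well as the recent superlinear interior-point methods for semidefinite programming of Mohammad-Nezhad, Sampourmahani, and Terlaky (Ref. 7). These rates are asymptotic for a fixed problem.

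The usual global bounds are proportional to $\log(1/\epsilon)$. See Ref. 8, Chapter 7, for monotone maps compatible with a self-concordant barrier, and Ref. 9 for a smoothing Newton method on symmetric cones. For linear programming, there are path-following bounds that depend only on the constraint matrix (Ref. 10), or only on the dimension, exponentially (Ref. 11). They rely on polyhedrality. Renegar (Ref. 12) obtained a $\log\log(1/\epsilon)$ dependence for general real algebraic formulas by elimination, at a cost exponential in the number of variables.

In this paper, we answer both questions for polynomial data. Suppose that

$$K=\{x\in\mathbb R^n\mid L(x)\succeq0\} \tag{2}$$

is compact, where $L$ is an affine map into the symmetric matrices of order $r$ and $L(x)\succ0$ for some $x$. Polytopes and intersections of ellipsoids with nonempty interior have this form. Suppose that $F$ is a polynomial map of degree at most $d$, with $d\ge1$, which is monotone on $K$. Let $W>0$ satisfy

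$$F(z)^T(x-y)\le W,\qquad\text{for all }x,y,z\in K. \tag{3}$$

These assumptions hold throughout. Theorem 6.1 shows that our method, started at the analytic center of $K$, finds an interior point with $\operatorname{gap}(x)\le\epsilon W$ after solving at most

$$\min\left\{(2ndr)^{O(1)}\log(1/\epsilon),\ \ (2ndr)^{O(n^2)}\log\log(1/\epsilon)\right\} \tag{4}$$

linear systems. The constants in the exponents are absolute. The second bound is the main result. We know of no earlier bound of this kind for a Newton path-following method, even for general semidefinite programs or for the minimization of a convex polynomial on a ball. Theorem 6.2 gives R-superlinear convergence to a solution, with an order bounded away from one independently of the coefficients. Corollary 6.1 treats the general constraints of Ref. 1, when they are polynomial and restricted to a ball.

The proof has two parts. First, we smooth $F$ by convolution, although $F$ is already smooth, and we let the covariance matrix of the kernel be an unknown. In the coordinates defined by this matrix, the inverse Jacobian and the second derivative of the resulting equation have bounds independent of the data. Second, the point and the covariance together define an affine map, so the smoothing path is a curve in the affine group. Its velocity in the group is bounded and algebraic, and therefore nearly constant over most scales. This permits very long steps.

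Several ingredients come from earlier work. Convolution smoothing for complementarity problems is due to Chen and Mangasarian (Ref. 13), and smoothing parameters are treated as unknowns in Ref. 14. When $F$ is a gradient and there is no barrier, our equations are the stationarity conditions of Gaussian variational approximation (Ref. 15). The calculation in Proposition 4.1 adapts the convexity argument of that theory (Ref. 16). The predictor is a Lie–Euler step (Ref. 17). The use of algebraic degree to limit the turning of a central path appears in Ref. 18.

Section 2 collects preliminary results. Section 3 treats the smoothing of polynomial maps, and Section 4 constructs the smoothing path. The algorithm is stated in Section 5 and analyzed in Section 6. Section 7 discusses the limits of the results.

## 2. Preliminaries

We write $\mathbb S^n$ for the space of symmetric matrices of order $n$. Vectors carry the Euclidean norm and matrices the Frobenius norm. Product spaces carry the corresponding Euclidean norm, and derivatives of maps carry the induced operator norms. Constants in $O(\cdot)$ are absolute, except in Theorem 6.2 and its proof.

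**2.1. Barrier Function.** Set

$$\gamma:=200^2n^5d^2,\qquad \phi(x):=-\gamma\log\det L(x),\qquad \|h\|_x:=\big(h^T\nabla^2\phi(x)h\big)^{1/2}.$$

Since $K$ is compact, $\nabla^2\phi$ is positive definite on $\operatorname{int}K$, and $\phi$ has a unique minimizer $x^c$, the analytic center. The following facts are standard; see Ref. 8.

**Lemma 2.1.** Let $x\in\operatorname{int}K$.

(i) $|\nabla\phi(x)^Th|\le\sqrt{\gamma r}\,\|h\|_x$ for all $h$, and $\nabla\phi(x)^T(y-x)\le\gamma r$ for all $y\in K$.

(ii) For $k\ge2$,
$$|\phi^{(k)}(x)[h_1,\dots,h_k]|\le(k-1)!\,\gamma^{1-k/2}\prod_i\|h_i\|_x.$$

(iii) If $s:=\|h\|_x/\sqrt\gamma<1$, then $x+h\in\operatorname{int}K$ and $\nabla^2\phi(x+h)\preceq(1-s)^{-2}\nabla^2\phi(x)$.

**Proof.** Put $\hat h:=L(x)^{-1/2}[L(x+h)-L(x)]L(x)^{-1/2}$. Then $\nabla\phi(x)^Th=-\gamma\operatorname{tr}\hat h$ and $\|h\|_x=\sqrt\gamma\|\hat h\|$. Also, $x+h\in K$ means that $I+\hat h\succeq0$. This gives (i). The derivative in (ii) is $\pm\gamma$ times a sum of $(k-1)!$ traces of products of $\hat h_1,\dots,\hat h_k$. Part (iii) follows from $L(x+h)\succeq(1-s)L(x)$. □

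**2.2. Polynomial Inequalities.** Let $p$ be a real polynomial of degree at most $D$, and let $J$ be a compact interval of positive length. We use the Markov and Remez inequalities (Ref. 19):

$$\max_J|p'|\le\frac{2D^2}{|J|}\max_J|p|,\qquad \max_J|p|\le\left(\frac{4|J|}{|E|}\right)^{D}\sup_E|p|.$$

Here $E\subset J$ is any set of positive Lebesgue measure $|E|$.

**Lemma 2.2.** Suppose that $x\in K$, $0<\delta\le1$, and $F(y)^T(x-y)\le\delta W$ for all $y\in K$. Then $\operatorname{gap}(x)\le3d\sqrt\delta\,W$.

**Proof.** Fix $y\in K$ and let $p(s):=F(x+s(y-x))^T(x-y)$. On $[0,1]$, we have $|p(s)|\le W$ and $sp(s)\le\delta W$. The Markov inequality gives $p(0)\le(\delta/s+2d^2s)W$ for $0<s\le1$. Take $s=\sqrt\delta/d$. □

**2.3. Algebraic Functions.** We use the following form of quantifier elimination.

**Theorem 2.1.** See Ref. 20, Theorem 14.16. Suppose that a subset of $\mathbb R^{2+k}$ is described by finitely many sign conditions on real polynomials of degree at most $q$, where $q\ge2$ and $k\ge1$. Then its projection to $\mathbb R^2$ is described by a Boolean combination of finitely many sign conditions on polynomials of degree $q^{O(k)}$.

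The next lemma is the source of the double logarithm. Its bound is logarithmic in $1/\eta$ and does not involve the coefficients of $P$.

**Lemma 2.3.** Let $a:\mathbb R\to[-\Gamma,\Gamma]$ be real analytic. Suppose that $P(e^\tau,a(\tau))\equiv0$ for a nonzero real polynomial $P(t,a)$ of degree at most $D$. Then, for $0<\eta<1$, the set $\{\tau\mid|a'(\tau)|>\eta\}$ consists of at most $2D^2+1$ intervals, of total length

$$O\big(\Gamma D+D^6\log(2/\eta)\big).$$

**Proof.** We may assume that $a$ is not constant. By analyticity, we may also assume that $P$ is irreducible. It must depend on its second variable. Thus $P$ and its partial derivative $P_a$ are coprime and have finitely many common zeros.

Let $c\ne0$. If $a'(\tau)=c$, then $(e^\tau,a(\tau))$ is a common zero of $P$ and $tP_t+cP_a$. If there were more than $D^2$ such points, the Bézout theorem would show that $P$ divides $tP_t+cP_a$. Then $(a'-c)P_a$ would vanish along the curve, so $a'\equiv c$, contrary to boundedness. Hence $a'$ takes each nonzero value at most $D^2$ times. This gives the number of intervals.

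By irreducibility, $a$ takes each value at most $D$ times. Therefore $\int|a'|\le2\Gamma D$, and the set $\{|a'|>1\}$ has measure at most $2\Gamma D$.

Next, let $I$ be a compact interval of positive length on which $c\le|a'|\le2c$, where $c>0$. We claim that $|I|=O(D^4)$. The function $a$ maps $I$ monotonically onto an interval $J$ with $|J|\ge c|I|$. Write

$$P(t,a)=\sum_ip_i(a)t^i,$$

omitting the zero coefficients, and put $m_i:=\max_J|p_i|$ and $\sigma:=(8D+8)^{-D}$. By the Remez inequality, the subset of $J$ where $|p_i|<\sigma m_i$ has measure at most $|J|/(2D+2)$. So the inequalities $|p_i|\ge\sigma m_i$ hold simultaneously on at least half of $J$. The inverse image $I'\subset I$ of this set has measure at least $|J|/(4c)\ge|I|/4$.

For $\tau\in I'$, the nonzero numbers $p_i(a(\tau))e^{i\tau}$ sum to zero. The two largest in modulus, with indices $i\ne k$, therefore differ in modulus by a factor of at most $D$. Hence

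$$|(i-k)\tau+\log(m_i/m_k)|\le\log(D/\sigma).$$

Thus $I'$ is covered by $D(D+1)/2$ intervals of length $2\log(D/\sigma)=O(D^2)$. The claim follows.

The set $\{c<|a'|<2c\}$ has at most $4D^2+1$ components, so its measure is $O(D^6)$. Summing over $c=2^{-i}$, $1\le i\le\lceil\log_2(1/\eta)\rceil$, completes the proof. □

## 3. Smoothing Functions for Polynomial Maps

For $\Sigma\in\mathbb S^n$, define

$$F_\Sigma:=\sum_{0\le k\le d/2}\frac1{2^kk!}\Big(\sum_{i,l}\Sigma_{il}\partial_i\partial_l\Big)^kF. \tag{5}$$

This is a polynomial in $(x,\Sigma)$. If $\Sigma=BB^T$ and $\xi$ is a standard Gaussian vector, then $F_\Sigma(x)=\mathbf E\,F(x+B\xi)$. Thus (5) evaluates a multivariate convolution by a finite sum. Let $S(x)$ and $S_\Sigma(x)$ be the symmetric parts of the Jacobians $F'(x)$ and $F'_\Sigma(x)$, taken with respect to $x$.

Since $F$ is monotone only on $K$, we replace $\xi$ in the analysis by a bounded random vector. Let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard Gaussian weight. The zeros of $\mathrm{He}_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. For $k\le d+1$, they lie in $[-2\sqrt d,2\sqrt d]$.

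The Gauss quadrature rule at the zeros of $\mathrm{He}_{d+1}$ has positive weights and is exact through degree $2d+1$ (Ref. 21). Let $\zeta\in\mathbb R^n$ have independent coordinates distributed according to this rule. Then $\mathbf E\,p(\zeta)=\mathbf E\,p(\xi)$ for every polynomial $p$ of degree at most $2d+1$. With $\kappa:=4\sqrt d$ and $\mathrm{He}_\alpha(\zeta):=\prod_i\mathrm{He}_{\alpha_i}(\zeta_i)$, the location of the zeros gives

$$\|\zeta\|^2\le4nd,\qquad|\mathrm{He}_\alpha(\zeta)|\le\kappa^{|\alpha|}\quad\text{for }|\alpha|\le d. \tag{6}$$

For $\Sigma=BB^T$, exactness and Gaussian integration by parts give

$$F_\Sigma(x)=\mathbf E\,F(x+B\zeta),\quad S_\Sigma(x)=\mathbf E\,S(x+B\zeta),\quad F'_\Sigma(x)B=\mathbf E\,[F(x+B\zeta)\zeta^T]. \tag{7}$$

For a monotone map, the averaged symmetric Jacobian controls all higher derivatives.

**Proposition 3.1.** Suppose that $S(\zeta)\succeq0$ for every value of $\zeta$ and that $S_I(0)\preceq(3/2)I$. If $\|(h,\Delta)\|\le1/(16nd)$ and $|\alpha|\ge2$, then every component of $\partial^\alpha F_{I+\Delta}(h)$ has modulus at most $6\kappa^{|\alpha|}$.

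**Proof.** For $|\alpha|\le d-1$, integration by parts and exactness give

$$\partial^\alpha S_I(0)=\mathbf E\,[S(\zeta)\mathrm{He}_\alpha(\zeta)].$$

Higher derivatives vanish. Since $S(\zeta)\succeq0$, it follows from (6) that the eigenvalues of $\partial^\alpha S_I(0)$, and hence its entries, have modulus at most $(3/2)\kappa^{|\alpha|}$.

Any smooth map $F$ with symmetric Jacobian part $S$ satisfies the identity

$$\partial_k\partial_lF_i=\partial_kS_{il}+\partial_lS_{ik}-\partial_iS_{kl},$$

familiar from the Korn inequality. Applying it to the smoothed map, we see that the components of $\partial^\alpha F_I(0)$ have modulus at most $(9/2)\kappa^{|\alpha|-1}\le2\kappa^{|\alpha|}$ for $|\alpha|\ge2$.

By (5) and the Taylor formula,

$$\partial^\alpha F_{I+\Delta}(h)=\Big[\exp\Big(\sum_ih_i\partial_i+\tfrac12\sum_{i,l}\Delta_{il}\partial_i\partial_l\Big)\partial^\alpha F_I\Big](0),$$

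where the series terminates. Each component is therefore bounded by

$$2\kappa^{|\alpha|}\exp\big(\kappa\sqrt n\|h\|+\tfrac12\kappa^2n\|\Delta\|\big)\le2e^{3/4}\kappa^{|\alpha|}\le6\kappa^{|\alpha|}.\qquad\square$$

## 4. Smoothing Path for Variational Inequality Problems

The unknown is a pair $w=(x,\Sigma)$ in the open set

$$\mathcal D:=\{(x,\Sigma)\mid x\in\operatorname{int}K,\ \Sigma\succ0,\ \nabla^2\phi(x)\prec4\Sigma^{-1}\}.$$

For $t\ge0$, consider the equation

$$G_t(w):=\begin{bmatrix}tF_\Sigma(x)+\nabla\phi(x)\\ tS_\Sigma(x)+\nabla^2\phi(x)-\Sigma^{-1}\end{bmatrix}=0. \tag{8}$$

To relate (8) to Ref. 1, let $t>0$ and let $y_t(z)$ minimize $\frac12\|y-z\|^2+\phi(y)/t$. This is the barrier smoothing of the projection onto $K$. The first equation in (8) says that

$$x-y_t(x-F_\Sigma(x))=0.$$

It has the form of equation (37) in Ref. 1, with convolution in place of Tikhonov regularization. The second equation chooses the size and shape of the kernel.

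From now on, $B$ is the lower triangular Cholesky factor of $\Sigma$, with positive diagonal. If $w\in\mathcal D$ and $\|h\|\le2\sqrt{nd}$, then $\|Bh\|_x\le4\sqrt{nd}<\sqrt\gamma$. By Lemma 2.1,

$$x+Bh\in\operatorname{int}K,\qquad\text{for }w\in\mathcal D,\ \|h\|\le2\sqrt{nd}. \tag{9}$$

In particular, $S(x+B\zeta)\succeq0$ for every value of $\zeta$. From (3) and (9), we also have

$$\|B^TF(z)\|\le W,\qquad\text{for }w\in\mathcal D,\ z\in K. \tag{10}$$

Writing $G_t^1,G_t^2$ for the two blocks of $G_t$, define the residual and the frame of $w$ by

$$\theta_t(w):=\big\|\big(B^TG_t^1(w),\,B^TG_t^2(w)B\big)\big\|,\qquad U(w):=\begin{bmatrix}1&0\\x&B\end{bmatrix}.$$

The frames form a group of affine maps, and $U$ is a bijection from $\{(x,\Sigma)\mid\Sigma\succ0\}$ onto this group.

Given $\bar w=(\bar x,\bar B\bar B^T)\in\mathcal D$, we *normalize at* $\bar w$ by the substitutions

$$x=\bar x+\bar B\tilde x,\quad\Sigma=\bar B\tilde\Sigma\bar B^T,\quad\tilde F(\tilde x)=\bar B^TF(x),\quad\tilde L(\tilde x)=L(x).$$

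The new data satisfy the standing assumptions, and $\bar w$ becomes $o:=(0,I)$. By (7),

$$\tilde G_t(\tilde w)=\big(\bar B^TG_t^1(w),\,\bar B^TG_t^2(w)\bar B\big),\qquad U(\tilde w)=U(\bar w)^{-1}U(w).$$

Thus normalization preserves $\mathcal D$, the residual, and the Newton iteration for (8). We omit the tildes below.

**Proposition 4.1.** There is a number $\beta=(2ndr)^{O(1)}$ with the following property. Let $t\ge0$, $\bar w\in\mathcal D$, and $\theta_t(\bar w)\le1/2$. After normalization at $\bar w$:

(i) the ball $\|w-o\|\le1/(16nd)$ lies in $\mathcal D$, and on this ball $\|G_t''\|$, $\|G_0\|$, and $\|G_0'\|$ are at most $\beta$;

(ii) $G_t'(o)$ is nonsingular and $\|G_t'(o)^{-1}\|\le200n^2d\le\beta$.

**Proof.** Replacing $F$ by $tF$, we may take $t=1$. Put $\bar S:=S_I(0)$ and $H:=\nabla^2\phi(0)$. Both matrices are positive semidefinite, and the residual bound gives

$$\tfrac12I\preceq\bar S+H\preceq\tfrac32I. \tag{11}$$

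(i) On the ball, $\frac{15}{16}I\preceq\Sigma\preceq\frac{17}{16}I$. Lemma 2.1(iii) and (11) give $x\in\operatorname{int}K$ and $\nabla^2\phi(x)\preceq2I$. Hence the ball lies in $\mathcal D$. Lemma 2.1 bounds the derivatives of $\phi$ of orders one to four there by $(2ndr)^{O(1)}$. Such bounds also hold for $\Sigma^{-1}$ and its first two derivatives. This takes care of $G_0$, $G_0'$, and $G_0''$.

By (5), differentiation with respect to $\Sigma$ in the direction $\Delta$ acts on $F_\Sigma$ as $\frac12\sum\Delta_{il}\partial_i\partial_l$. So the second derivative of $(x,\Sigma)\mapsto(F_\Sigma(x),S_\Sigma(x))$ involves only the $x$-derivatives of $F_\Sigma$ of orders two to five. These are bounded by Proposition 3.1.

(ii) Let $h\in\mathbb R^n$, $Y\in\mathbb S^n$, and $u:=h+Y\zeta$. The curve $x=sh$, $\Sigma=(I+sY)^2$ has velocity $(h,2Y)$ at $s=0$. Apply (7) with the factor $I+sY$ and differentiate at $s=0$. This gives

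$$\frac d{ds}F_\Sigma(x)=\mathbf E\,[F'(\zeta)u],\qquad\frac d{ds}F'_\Sigma(x)=\mathbf E\,[F'(\zeta)u\zeta^T]-F_I'(0)Y.$$

The derivative of $-\Sigma^{-1}$ is $2Y$. Consequently,

$$\begin{aligned}\big\langle(h,Y),G_1'(o)(h,2Y)\big\rangle={}&\mathbf E\,[u^TS(\zeta)u]+h^THh+2\|Y\|^2\\&-\operatorname{tr}(Y\bar SY)+\operatorname{tr}\big(Y\,\nabla^3\phi(0)[h]\big).\end{aligned} \tag{12}$$

By (11), the first four terms sum to at least

$$Q:=\mathbf E\,[u^TS(\zeta)u]+h^THh+\tfrac12\|Y\|^2.$$

Since $S(\zeta)\succeq0$, (6) and (11) give

$$\mathbf E\,[(Y\zeta)^TS(\zeta)Y\zeta]\le4nd\|Y\|^2\operatorname{tr}\bar S\le6n^2d\|Y\|^2.$$

Using $h=u-Y\zeta$, we obtain

$$\tfrac12\|h\|^2\le h^T(\bar S+H)h\le2\,\mathbf E\,[u^TS(\zeta)u]+h^THh+12n^2d\|Y\|^2.$$

Therefore $\|(h,Y)\|^2\le50n^2d\,Q$. By Lemma 2.1(ii), (11), and the choice of $\gamma$, the last term of (12) has modulus at most

$$4\sqrt{n/\gamma}\,\|h\|\|Y\|\le\|(h,Y)\|^2/(100n^2d).$$

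So (12) is at least $\|(h,Y)\|^2/(100n^2d)$. The Cauchy–Schwarz inequality and $\|(h,2Y)\|\le2\|(h,Y)\|$ give (ii). □

No bound on $\|G_t'\|$ is asserted or needed. The skew-symmetric linear part of $tF$ can be arbitrarily large after normalization, but it affects neither (12) nor $G_t''$.

**Theorem 4.1.** For every $t\ge0$, equation (8) has a unique solution $w(t)=(x(t),\Sigma(t))$ in $\mathcal D$. The solution is analytic in $t$, and $w(0)=(x^c,\nabla^2\phi(x^c)^{-1})$. For $t>0$,

$$F(y)^T(x(t)-y)\le(\gamma r+n)/t,\qquad\text{for all }y\in K. \tag{13}$$

**Proof.** Consider all solutions $(t,w)$ with $w\in\mathcal D$ and $0\le t\le T$. By (7) and (9), $F_\Sigma(x)$ and $S_\Sigma(x)$ are averages of values taken on $K$, so they are bounded. Then $\nabla\phi(x)$ is bounded. Since $\phi(x)\le\phi(x^c)+\nabla\phi(x)^T(x-x^c)$, the point $x$ stays in a compact subset of $\operatorname{int}K$. The second equation shows that $\Sigma^{-1}$ is bounded and that $\Sigma^{-1}\succeq\nabla^2\phi(x)$. Hence these solutions form a compact subset of $[0,T]\times\mathcal D$.

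By Proposition 4.1, the Jacobian is nonsingular at each solution. Compactness and the implicit function theorem show that the number of solutions is finite and locally constant in $t$. At $t=0$, the stated point is the only solution. This proves existence, uniqueness, and analyticity.

Now let $w=w(t)$ and $z:=x+B\zeta\in K$. Monotonicity and (7) give

$$F(y)^T(x-y)=\mathbf E\,[F(y)^T(z-y)]\le\mathbf E\,[F(z)^T(z-y)]=F_\Sigma(x)^T(x-y)+\operatorname{tr}(\Sigma S_\Sigma(x)).$$

By (8) and Lemma 2.1(i), the last two terms are at most $\gamma r/t$ and $n/t$, respectively. □

For any $w$ with $\Sigma\succ0$, define the error

$$e_t(w):=\|U(w(t))^{-1}U(w)-I\|.$$

When $w\in\mathcal D$ and $G_t'(w)$ is nonsingular, define also

$$A_t(w):=U(w)^{-1}\,U'(w)\big[G_t'(w)^{-1}G_0(w)\big]. \tag{14}$$

Explicitly, if $G_t'(w)(\dot x,\dot\Sigma)=G_0(w)$, then

$$A_t(w)=\begin{bmatrix}0&0\\B^{-1}\dot x&V\end{bmatrix},$$

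where $V$ is the lower triangular matrix with $V+V^T=B^{-1}\dot\Sigma B^{-T}$. Both $e_t$ and $A_t$ are invariant under normalization.

Since $G_t$ is affine in $t$, differentiation of (8) gives $G_t'(w(t))\,tw'(t)=G_0(w(t))$. Thus the functions

$$\mathcal U(\tau):=U(w(e^\tau)),\qquad\mathcal A(\tau):=A_{e^\tau}(w(e^\tau))$$

satisfy

$$\mathcal U'(\tau)=\mathcal U(\tau)\mathcal A(\tau),\qquad\tau\in\mathbb R. \tag{15}$$

**Theorem 4.2.** There is an absolute constant $c_0$ such that $\Gamma:=(2ndr)^{c_0}$ is at least $100n$ and has the following properties for all $t>0$.

(i) $\|A_t(w(t))\|\le\Gamma$.

(ii) If $e_t(w)\le1/\Gamma$, then $w\in\mathcal D$, $G_t'(w)$ is nonsingular, and
$$\|A_t(w)-A_t(w(t))\|\le\Gamma e_t(w).$$
Moreover, $w^+:=w-G_t'(w)^{-1}G_t(w)$ lies in $\mathcal D$, and
$$\max\{e_t(w^+),\theta_t(w^+)\}\le\Gamma e_t(w)^2.$$

(iii) If $w\in\mathcal D$ and $\theta_t(w)\le\Gamma^{-2}$, then $e_t(w)\le\Gamma\theta_t(w)$.

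**Proof.** The map $B\mapsto BB^T$ is quadratic, and $\|V+V^T\|\ge\|V\|$ for lower triangular $V$. By the inverse function theorem, $U$ and its inverse map have first and second derivatives bounded by absolute constants on balls of absolute radius about $o$ and $I$. The same holds for matrix inversion near $I$. In particular, $\|w-o\|$, $\|U(w)-I\|$, and $\|U(w)^{-1}-I\|$ agree up to absolute factors whenever one of them is smaller than an absolute constant.

Let $\mathcal B$ be the closed ball of radius $1/(2\beta^2)$ about $o$. Enlarge $\beta$ by an absolute factor, if necessary, so that these bounds and Proposition 4.1(i) apply on $\mathcal B$. After normalization at any point of $\mathcal D$ with residual at most $1/2$, Proposition 4.1 gives

$$\|I-G_t'(o)^{-1}G_t'(v)\|\le\tfrac12,\qquad\|G_t'(v)^{-1}\|\le2\beta,\qquad v\in\mathcal B. \tag{16}$$

For (i) and (ii), normalize at $w(t)$. On $\mathcal B$, the map $(G_t')^{-1}G_0$ is bounded by $2\beta^2$ and has Lipschitz constant at most $4\beta^4+2\beta^2$. So $A_t$ has norm and Lipschitz constant $O(\beta^4)$ there. For $w\in\mathcal B$ and $\sigma:=\|w-o\|$, the Taylor formula and (16) give

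$$\|w^+-o\|\le\beta^2\sigma^2\le\sigma/2,\qquad\|G_t(w^+)\|\le\tfrac12\beta\|w^+-w\|^2\le2\beta\sigma^2.$$

Also, $\theta_t\le2\|G_t\|$ on $\mathcal B$. This proves (i) and (ii) when $\Gamma$ exceeds a suitable absolute multiple of $\beta^4$.

For (iii), normalize at $w$, so that $\|G_t(o)\|=\theta_t(w)$. With this choice of $\Gamma$, we have $\theta_t(w)\le1/(4\beta^3)$. By (16), the map $v\mapsto v-G_t'(o)^{-1}G_t(v)$ is a contraction of $\mathcal B$ into itself with factor $1/2$. Its fixed point is a zero of $G_t$ in $\mathcal D$ within distance $2\beta\theta_t(w)$ of $o$. By Theorem 4.1, this zero is $w(t)$. Hence $e_t(w)=O(\beta\theta_t(w))$. □

We fix this $\Gamma$ and put

$$\ell_j:=2^j\Gamma^{-3},\qquad\eta_j:=2^{-2^j}\Gamma^{-3},\qquad j=0,1,2,\dots. \tag{17}$$

**Theorem 4.3.** There is a number $N_0=(2ndr)^{O(n^2)}$ such that, for every $j\ge0$, the set

$$\mathcal S_j:=\{\tau\in\mathbb R\mid\|\mathcal A'(\tau)\|>\eta_j\}$$

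is covered by at most $N_0$ intervals of total length at most $N_0\ell_j$.

**Proof.** Let $a(\tau)$ be an entry of $\mathcal A(\tau)$. It is analytic and bounded by $\Gamma$. By Theorem 4.1, the plane curve $\{(t,a(\log t))\mid t>0\}$ is a projection of the set of tuples $(t,x,B,\dot x,\dot B,A)$ described as follows. We require $t>0$, with $B,\dot B$ lower triangular and $B$ having positive diagonal. With $w=(x,BB^T)$, we require also

$$w\in\mathcal D,\quad G_t(w)=0,\quad G_t'(w)(\dot x,\dot BB^T+B\dot B^T)=G_0(w),\quad U(w)A=\begin{bmatrix}0&0\\\dot x&\dot B\end{bmatrix}.$$

Express positive definiteness by leading principal minors, and clear the positive denominators, which are products of powers of $\det L(x)$ and $\det B$. We obtain sign conditions on polynomials of degree $(2ndr)^{O(1)}$ in $O(n^2)$ variables. By Theorem 2.1, the curve is described by finitely many polynomials of degree at most $D=(2ndr)^{O(n^2)}$.

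The curve has empty interior, so each of its points is a zero of one of the nonzero polynomials in this description. By analyticity, one of them vanishes on the whole curve. Thus Lemma 2.3 applies to $a$.

If $\tau\in\mathcal S_j$, then some entry satisfies $|a'(\tau)|>\eta_j/(n+1)$. Since $\log(2(n+1)/\eta_j)=O(2^j+\log\Gamma)$, the set $\mathcal S_j$ is covered by $O(n^2D^2)$ intervals of total length

$$O(n^2D^6\Gamma2^j)=O(n^2D^6\Gamma^4)\,\ell_j.\qquad\square$$

## 5. Smoothing Newton Method with an Affine Group Predictor

The method follows (15) with the velocity frozen and then takes two Newton steps. It doubles the step length in $\log t$ after a success and halves it after a failure.

**Algorithm 5.1.**

Step 0. Given $\epsilon\in(0,1/16]$, set
$$\delta:=\frac{\epsilon^2}{18d^2},\qquad t_0:=\frac{\eta_0}{2nW},\qquad t_*:=\frac{\gamma r+n}{\delta W}.$$
Let $t:=t_0$, $j:=0$, and $w:=(x^c,\nabla^2\phi(x^c)^{-1})$.

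Step 1. If $t\ge t_*$, go to Step 4. Otherwise, let $\hat t:=t\exp(\ell_j)$ and define $v^0$ by
$$U(v^0)=U(w)\exp\big(\ell_jA_t(w)\big). \tag{18}$$

Step 2. For $i=0,1$, compute
$$v^{i+1}:=v^i-G_{\hat t}'(v^i)^{-1}G_{\hat t}(v^i).$$
The iteration *fails* as soon as one of $v^0,v^1,v^2$ lies outside $\mathcal D$ or one of the two Jacobians is singular. It also fails if $\theta_{\hat t}(v^2)>\eta_{j+1}$. Otherwise, it *succeeds*.

Step 3. After a success, set $(t,w,j):=(\hat t,v^2,j+1)$. After a failure, keep $(t,w)$ and set $j:=j-1$. Return to Step 1.

Step 4. Starting from $w$, take $\lceil\log_2\log_2(1/\delta)\rceil$ Newton steps for $G_t=0$. Return the $x$-component of the result.

We call $j$ the *level* of the iteration. Lemma 6.1 shows that it never becomes negative.

**Remark 5.1.**

(i) An iteration solves at most three linear systems of order $n(n+3)/2$. It also requires a bounded number of evaluations of $G_t$ and $G_t'$, Cholesky factorizations, and the exponentials in Step 1. All operations are taken to be exact.

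(ii) Algebraic geometry enters only the analysis. The algorithm computes no Puiseux exponent, multiplicity, rank, or active set.

## 6. Convergence Analysis

**Lemma 6.1.** Algorithm 5.1 is well defined. At every visit to Step 1,

$$w\in\mathcal D,\qquad\theta_t(w)\le\eta_j,\qquad e_t(w)\le\Gamma\eta_j. \tag{19}$$

An iteration starting at $\tau=\log t$ succeeds if $j=0$, or if $[\tau,\tau+\ell_j]\cap\mathcal S_j=\emptyset$.

**Proof.** The initial point lies in $\mathcal D$ and solves $G_0(w)=0$. By (7) and (10),

$$\|B^TF_\Sigma(x)\|\le W,\qquad\|B^TS_\Sigma(x)B\|\le W\,\mathbf E\|\zeta\|\le W\sqrt n.$$

Hence $\theta_{t_0}(w)\le t_0W\sqrt{n+1}\le\eta_0$. The first two relations in (19) are preserved after a success by the acceptance test, and after a failure at a level $j\ge1$ because $\eta_j\le\eta_{j-1}$. The third follows from Theorem 4.2(iii). By Theorem 4.2(ii), $\hat A:=A_t(w)$ is defined, and

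$$\|\hat A-\mathcal A(\tau)\|\le\Gamma^2\eta_j,\qquad\|\hat A\|\le2\Gamma.$$

It remains to prove the assertion about success, assuming (19). Put $\ell:=\ell_j$, $q:=2^{-2^j}$, and

$$Z(s):=\mathcal U(\tau+s)^{-1}U(w)\exp(s\hat A)-I.$$

By (15),

$$Z'(s)=\hat A-\mathcal A(\tau+s)-\mathcal A(\tau+s)Z(s)+Z(s)\hat A.$$

Let $\omega:=\max_{0\le s\le\ell}\|\hat A-\mathcal A(\tau+s)\|$. Since $\|Z(0)\|\le\Gamma^{-2}q$, the Gronwall inequality gives

$$e_{\hat t}(v^0)=\|Z(\ell)\|\le(\Gamma^{-2}q+\ell\omega)\exp(3\Gamma\ell). \tag{20}$$

If $j=0$, we use $\omega\le3\Gamma$ to bound (20) by $4\Gamma^{-2}$. If the interval misses $\mathcal S_j$, then $\omega\le(\Gamma^2+\ell)\eta_j$, and (20) is at most

$$\Gamma^{-2}q\,(1+\Gamma\ell+\ell^2/\Gamma)\exp(3\Gamma\ell)\le\Gamma^{-2}q\exp(4\Gamma\ell)\le\Gamma^{-2}q^{1/2}.$$

The last inequality holds because $4\Gamma\ell=2^{j+2}/\Gamma^2\le2^{j-1}\log2$. In both cases,

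$$\Gamma e_{\hat t}(v^0)\le8q^{1/2}/\Gamma<1.$$

Theorem 4.2(ii) now applies twice. All three points lie in $\mathcal D$, both Newton steps are defined, and

$$\theta_{\hat t}(v^2)\le\Gamma^{-1}\big(\Gamma e_{\hat t}(v^0)\big)^4\le8^4\Gamma^{-5}q^2\le\Gamma^{-3}q^2=\eta_{j+1}.\qquad\square$$

**Lemma 6.2.** At each level, at most $N:=5N_0$ iterations fail. This remains true if the stopping test in Step 1 is omitted.

**Proof.** Fix $j\ge1$. Between two failures at level $j$, there must be a success at level $j-1$. So the values of $\tau$ at which failures at level $j$ start are at least $\ell_j/2$ apart.

By Lemma 6.1, each such value lies in $I+[-\ell_j,0]$ for one of the intervals $I$ of Theorem 4.3. This enlarged interval contains at most $2|I|/\ell_j+3$ of the values. Summing over $I$ gives at most $2N_0+3N_0$. □

**Theorem 6.1.** Suppose that $K$ is a compact set given by the strictly feasible matrix inequality (2), that $F$ is a polynomial map of degree at most $d$ which is monotone on $K$, and that $W$ satisfies (3). For every $\epsilon\in(0,1/16]$, Algorithm 5.1 returns a point $x\in\operatorname{int}K$ with

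$$\operatorname{gap}(x)\le\epsilon W.$$

The number of iterations and the number of linear systems solved are both at most

$$\min\left\{(2ndr)^{c}\log(1/\epsilon),\ \ (2ndr)^{cn^2}\log\log(1/\epsilon)\right\},$$

where $c$ is an absolute constant.

**Proof.** Let $T:=\log(t_*/t_0)$. This number does not depend on $W$, and $T=O(\log(\Gamma/\epsilon))$.

Each success increases $\log t$ by at least $\Gamma^{-3}$, so there are at most $\Gamma^3T+1$ successes. The current level equals the number of successes minus the number of failures, and it is nonnegative. Hence there are at most $2(\Gamma^3T+1)$ iterations.

An iteration at level $j\ge1$ is preceded by a success at level $j-1$ and starts with $t<t_*$. Therefore $\ell_{j-1}\le T$, and

$$j\le J:=1+\log_2(\Gamma^3T)=O\big(\log\Gamma+\log\log(1/\epsilon)\big).$$

By Lemma 6.2, there are at most $NJ$ failures. The final level is at most $J+1$, so there are at most $(2N+1)J+1$ iterations. Each iteration solves at most three systems, and Step 4 solves $\lceil\log_2\log_2(1/\delta)\rceil$ more. This proves both bounds.

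On entry to Step 4, (19) gives $\Gamma e_t(w)\le1/2$. By Theorem 4.2(ii), the final point lies in $\mathcal D$ and has error at most $\delta$. Its $x$-component is thus $x=x(t)+B(t)h$ with $\|h\|\le\delta$, where $B(t)$ is the Cholesky factor of $\Sigma(t)$. By (10) and (13),

$$F(y)^T(x-y)\le(\gamma r+n)/t_*+\delta W=2\delta W,\qquad\text{for all }y\in K.$$

Lemma 2.2 gives $\operatorname{gap}(x)\le3d\sqrt{2\delta}\,W=\epsilon W$. □

The iterates themselves converge superlinearly, even when the solution set is a degenerate continuum.

**Theorem 6.2.** Suppose that the assumptions of Theorem 6.1 hold and that the stopping test is omitted. Let $x^k$ be the $x$-component of $w$ after $k$ iterations. Then there are a solution $x^*$ of (1) and constants $a,b>0$, depending on the data, such that

$$\|x^k-x^*\|\le a\exp(-b\rho^k),\qquad\rho:=2^{1/(2N+1)}>1.$$

Thus the R-order is at least $\rho$, which depends only on $n,d,r$.

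**Proof.** The functions $x(t)$ and $\mathcal A(\log t)$ are bounded and semialgebraic. For large $t$, they have convergent Puiseux expansions in nonnegative powers of $1/t$. Hence, for some $x^*\in K$ and $\sigma>0$,

$$\|x(e^\tau)-x^*\|=O(e^{-\sigma\tau}),\qquad\|\mathcal A'(\tau)\|=O(e^{-\sigma\tau}),\qquad\tau\ge\log t_0. \tag{21}$$

By (13) and Lemma 2.2, $x^*$ solves (1).

Let $j_k$ and $\tau_k$ be the values of $j$ and $\log t$ after $k\ge1$ iterations, and let $J_k$ be the highest level reached so far. By Lemma 6.2, $k\le(2N+1)J_k$. A success at level $J_k-1$ has occurred, so

$$\tau_k\ge\log t_0+\ell_{J_k-1}\ge\log t_0+\rho^k/(2\Gamma^3). \tag{22}$$

By Lemma 6.1 and (21), a failure at level $j$ can start only at a point $\tau\le C_12^j$, where $C_1>0$ depends on the data. The last failure among the first $k$ iterations, if there is one, has level at most $j_k+1$. The successes after it, or all successes if there is no failure, add at most $\ell_{j_k}$ to $\tau$. Hence $\tau_k\le C_22^{j_k}$ for some $C_2>0$. By (9) and (19),

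$$\|x^k-x(e^{\tau_k})\|\le\operatorname{diam}(K)\,2^{-2^{j_k}}\le\operatorname{diam}(K)\,2^{-\tau_k/C_2}.$$

Combining this with (21) and (22) proves the theorem. □

We now turn to general polynomial constraints. Let

$$X:=\{x\in\mathbb R^n\mid\|x\|\le R,\ g(x)\preceq0\}, \tag{23}$$

where $R>0$ and $g:\mathbb R^n\to\mathbb S^m$. A diagonal $g$ gives the scalar constraints $g_i(x)\le0$ of Ref. 1, and an affine $g$ gives a linear matrix inequality. The set $X$ may have empty interior, Lagrange multipliers need not exist, and no feasible point has to be known.

**Corollary 6.1.** Suppose that $X$ is nonempty and that $F$ and $g$ are polynomial of degree at most $d$. Suppose that, on the ball $\|x\|\le R$, the map $F$ is monotone and $v^Tg(\cdot)v$ is convex for every $v\in\mathbb R^m$. Let $M\ge\max\{1,R\}$ bound $\|F\|$, $\|g\|$, and $\|g'\|$ on this ball. For $\epsilon\in(0,1/16]$, Algorithm 5.1 applied to the problem (24) below yields a point $x$ with

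$$\|x\|\le R,\qquad g(x)\preceq\epsilon I,\qquad F(x)^T(x-y)\le\epsilon\quad\text{for all }y\in X.$$

It solves at most $C\log\log(M/\epsilon)$ linear systems, where $C$ depends only on $n,m,d$. This number is also at most $(2nmd)^{O(1)}\log(M/\epsilon)$.

**Proof.** Put $\Lambda:=3M^2/\epsilon$ and define

$$\hat K:=\{(x,Z)\mid\|x\|\le R,\ 0\preceq Z\preceq\Lambda I\},\qquad\hat F(x,Z):=\begin{bmatrix}F(x)+\nabla_x\langle Z,g(x)\rangle\\-g(x)\end{bmatrix}. \tag{24}$$

The set $\hat K$ has the form (2), with the three diagonal blocks

$$\begin{bmatrix}RI&x\\x^T&R\end{bmatrix},\qquad Z,\qquad\Lambda I-Z.$$

Its analytic center is $(0,\Lambda I/2)$. The map $\hat F$ has degree at most $d$. It is monotone on $\hat K$, since $F$ is monotone and $\langle Z,g(x)\rangle$ is convex in $x$ and linear in $Z$. Inequality (3) holds with $W:=5M^2\Lambda\sqrt m$.

Apply Theorem 6.1 with relative accuracy $\epsilon/W=\epsilon^2/(15M^4\sqrt m)$. The stated counts follow, and the returned pair $(x,Z)$ has gap at most $\epsilon$. For $y\in X$, convexity gives

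$$\langle Z,g'(x)(x-y)\rangle\ge\langle Z,g(x)-g(y)\rangle\ge\langle Z,g(x)\rangle.$$

Testing the gap at $(y,Z')\in\hat K$, we obtain

$$F(x)^T(x-y)+\langle Z',g(x)\rangle\le\epsilon.$$

The choice $Z'=0$ gives the variational inequality with error $\epsilon$. The choice $Z'=\Lambda vv^T$, with $\|v\|=1$, gives $\Lambda v^Tg(x)v\le\epsilon+2M^2\le3M^2$. Hence $g(x)\preceq\epsilon I$. □

## 7. Final Remarks

For the monotone polynomial problems considered here, doubly exponential decrease of the gap requires neither a regular solution nor a starting point near one. One iteration bound covers all coefficients, including those at or near degenerate problems.

The results have several limits. They count iterations in exact arithmetic, with exponentials as primitive operations, and make no claim about rounding errors or practical speed. The uniform bound concerns the gap, while the constants $a,b$ in the distance estimate depend on the data. The factor multiplying $\log\log(1/\epsilon)$ is exponential in the dimension, so we obtain no strongly polynomial algorithm, and we do not claim to improve the arithmetic bounds of Ref. 12. What is new is that a Newton continuation method attains this dependence on $\epsilon$ uniformly, while keeping a polynomial iteration bound. Finally, both Proposition 3.1 and Theorem 4.3 use polynomiality. The twice continuously differentiable constraints of Ref. 1 are not covered in full generality.
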